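# A short proof of uniform approximation on non-Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the uniform approximation theorem of Courrieu (2005), in a corrected form. The correction cannot be avoided, since the published statement is false, even on bounded metric spaces. Adding only a covering property that the original argument uses tacitly, we obtain the entire published conclusion, and almost sure convergence as well, from one convexity inequality and the law of large numbers. Neither symmetry nor a triangle inequality is assumed, and the parameter of the basis functions may grow arbitrarily slowly. On metric spaces, the covering property is shown to be necessary. It is also verified for two non-metric examples.

## 1. Introduction

Courrieu (2005) introduced a feed-forward network whose basis functions are normalized exponentials of a dissimilarity $\delta$, which need not be a metric. His main result (Theorem 1) asserts that, with randomly sampled prototypes, the network uniformly approximates every function that is Lipschitz with respect to $\delta$. The argument first approximates the function by a nearest neighbor rule, and then approximates that rule by the network. Each stage has a gap. The first passes from convergence at each point to uniform convergence. The second lets a parameter $\beta$ tend to infinity with the input and the prototypes held fixed, although the number of prototypes grows with $\beta$. The first gap cannot be filled under the published hypotheses (Section 4.1), so we make the missing assumption explicit. Both stages can then be replaced by a single estimate (Section 4.3), with no nearest neighbor rule, treatment of ties, or exchange of limits.

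We know of no other proof of this theorem, but the tools used below are classical. With the weights chosen here, the network is a kernel smoother in the sense of Nadaraya (1964) and Watson (1964). Such smoothers have been studied on semi-metric spaces by Dabo-Niang and Rhomari (2003). Ferraty, Laksaci, Tadj, and Vieu (2010) obtained uniform rates for noisy data from entropy conditions and exponential inequalities, neither of which is needed here. Our convexity step is a form of Gibbs' inequality, and is close to the accuracy bound for the exponential mechanism (McSherry & Talwar, 2007). Cutting a sample into blocks, each of which supplies one neighbor, is a device of nearest neighbor regression (Györfi, Kohler, Krzyżak, & Walk, 2002, Chapter 6). Covering a compact metric space by random balls is also standard (Aldous, 2021; Dölz & Multerer, 2025). The contribution of this paper is to combine these ideas into a direct proof, and to determine exactly the metric spaces on which the theorem holds (Section 5).

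## 2. Problem statement

The conditions of this section are those of Courrieu (2005), and they are assumed throughout.

### 2.1. Input space

The input space is a set $\Omega$ with a function $\delta:\Omega\times\Omega\to[0,\infty)$ such that $\delta(X,X)=0$. We write
$$B(X,r)=\{Y\in\Omega:\ \delta(X,Y)\le r\}.$$

### 2.2. Sampling probability

The prototypes $X_1,X_2,\dots$ are drawn independently from a probability $\mu$ on $\Omega$. All balls are measurable, and $\mu(B(X,r))>0$ whenever $r>0$. If a supremum is not measurable, "Prob" denotes outer probability.

### 2.3. Objective function

The function $f:\Omega\to\mathbb R$ satisfies, for some $0<a<\infty$,
$$|f(X)-f(Y)|\le a\,\delta(X,Y),\qquad X,Y\in\Omega. \tag{1}$$
Functions with values in $\mathbb R^K$ are handled one component at a time.

## 3. Approximation method

Let $\beta=\beta(m)$ be any positive sequence tending to infinity. The network with $m$ prototypes and weights $w_1,\dots,w_m$ computes
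$$\varphi_m(X)=\sum_{i=1}^m w_i\,g_i(X),\qquad g_i(X)=\frac{e^{-\beta\delta(X,X_i)}}{\sum_{j=1}^m e^{-\beta\delta(X,X_j)}}.$$
Thus $g_i>0$ and $\sum_i g_i=1$. The published theorem asserts that, for increasing $\beta(m)$, one can choose the weights so that
$$\lim_{m\to\infty}\operatorname{Prob}\Big[\sup_{X\in A}|f(X)-\varphi_m(X)|>\varepsilon\Big]=0\quad\text{for every }\varepsilon>0, \tag{2}$$
with $A=\Omega$.

## 4. Uniform approximation capability

### 4.1. A counterexample to the published statement

Take $\Omega=\{1,2,\dots\}$, with $\delta=1$ between distinct points, $\mu(\{n\})=2^{-n}$, and $f(n)=(-1)^n$. All the conditions of Section 2 hold, with $a=2$.

At any point outside the sample, every $g_i$ equals $1/m$. Hence $\varphi_m$ is constant outside the sample, where $f$ takes both values $1$ and $-1$. It follows that
$$\sup_{X\in\Omega}|f(X)-\varphi_m(X)|\ge 1$$
for every sample, every $\beta$, and every choice of weights. The nearest neighbor average is also constant outside the sample, so Lemma 1 of Courrieu (2005) fails as well.

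### 4.2. The missing condition

**Definition 1.** A non-empty set $A\subseteq\Omega$ is *coverable* if, for each $r>0$, there are an integer $k$ and a measurable set $E\subseteq\Omega^k$, with $\mu^k(E)>0$, such that every $k$-tuple in $E$ has an entry in every ball $B(X,r)$, $X\in A$.

In words, some finite sample has a non-zero chance of coming within $r$ of all the points of $A$. To reach a uniform conclusion, the original argument needs
$$\sup_{X\in\Omega}\ \min_{i\le m}\delta(X,X_i)\le r$$
with probability tending to 1. Coverability of $\Omega$ asks for this only with positive probability, and for a single $m$.

### 4.3. The theorem

**Theorem 1.** *Let $A$ be coverable, and take $w_i=f(X_i)$. Then $\sup_{X\in A}|f(X)-\varphi_m(X)|\to0$ almost surely, and (2) holds. In particular, the published conclusion holds whenever $\Omega$ is coverable.*

**Proof.** Fix $r>0$, and take $k$ and $E$ from Definition 1. Cut the sample into consecutive blocks of length $k$, and let $N_m$ count those among the first $\lfloor m/k\rfloor$ blocks that belong to $E$. By the strong law of large numbers, $N_m/m\to\mu^k(E)/k>0$ almost surely.

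Let $X\in A$, and write $d_i=\delta(X,X_i)$. Each counted block contains an index $j$ with $d_j\le r$, so $\sum_j e^{-\beta d_j}\ge N_m e^{-\beta r}$. By convexity of the exponential,
$$\exp\Big(\beta\sum_i g_i(X)\,d_i\Big)\le\sum_i g_i(X)\,e^{\beta d_i}=\frac{m}{\sum_j e^{-\beta d_j}}\le\frac{m}{N_m}\,e^{\beta r},$$
where $m/0=\infty$. By (1), $|f(X)-\varphi_m(X)|\le a\sum_i g_i(X)\,d_i$. Taking logarithms therefore gives
$$\sup_{X\in A}|f(X)-\varphi_m(X)|\le ar+\frac{a}{\beta(m)}\ln\frac{m}{N_m}. \tag{3}$$
The right-hand side is measurable and tends to $ar$ almost surely, hence also in probability. Taking $r=1,\frac12,\frac13,\dots$ proves both assertions. $\square$

A single point $X$ is always coverable, with $k=1$ and $E=B(X,r)$. Thus the published hypotheses, with nothing added, give almost sure convergence at each point.

The remaining sections play no part in the above proof. They examine the scope of its hypothesis.

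## 5. Necessity of the covering condition

We will use the following test.

**Lemma 1.** *Suppose that, for each $r>0$, there are sets $C_1,\dots,C_k$ of positive probability such that every ball $B(X,r)$, $X\in A$, contains one of them. Then $A$ is coverable.*

**Proof.** Take $E=C_1\times\dots\times C_k$. $\square$

Assume in this section that, for some $1\le\gamma<\infty$,
$$|\delta(X,Z)-\delta(Y,Z)|\le\gamma\,\delta(X,Y),\qquad X,Y,Z\in\Omega. \tag{4}$$
Every metric satisfies (4), as do the spaces for which Courrieu (2005, Section 7.1) develops his regularization method. Call $A$ *totally bounded* if, for each $r>0$, it is contained in a finite union of balls of radius $r$.

**Theorem 2.** *Under (4), the following are equivalent for any non-empty $A\subseteq\Omega$ and any given positive sequence $\beta(m)\to\infty$:*

*(a) $A$ is totally bounded;*

*(b) $A$ is coverable;*

*(c) for every $f$ satisfying (1), there are weights, possibly depending on the sample, for which (2) holds.*

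**Proof.**

*Step 1: (a) implies (b).* Cover $A$ by finitely many balls $C_j=B(Z_j,t)$, with $t=r/(1+\gamma)$. Each has positive probability. If $X,Y\in C_j$, then (4) gives
$$\delta(X,Y)\le\delta(Z_j,Y)+\gamma\,\delta(Z_j,X)\le r.$$
Thus $C_j\subseteq B(X,r)$ for every $X\in C_j$, and Lemma 1 applies.

*Step 2: (b) implies (c).* This is Theorem 1.

*Step 3: (c) implies (a).* Suppose that (a) fails. For some $r>0$, one can choose $Z_1,Z_2,\dots\in A$ successively so that $\delta(Z_l,Z_n)>r$ for $l<n$. Setting $Z=X$ in (4) gives $\delta(Y,X)\le\gamma\,\delta(X,Y)$. Hence, with $s=r/\gamma$, we have $\delta(Z_l,Z_n)>s$ for all $l\ne n$.

For $T\subseteq\{1,2,\dots\}$, define
$$f_T(X)=\min\Big(s,\ \inf_{n\in T}\delta(X,Z_n)\Big),$$
where $\inf\emptyset=\infty$. By (4), $f_T$ satisfies (1) with $a=\gamma$. Its value at $Z_n$ is $0$ if $n\in T$, and $s$ otherwise.

Say that a sample sequence *fits* $T$ if, for some $m$ and some rational weights,
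$$|f_T(Z_n)-\varphi_m(Z_n)|<s/2\quad\text{for all }n.$$
Such a network determines $T$, since $T=\{n:\varphi_m(Z_n)<s/2\}$. A given sample sequence therefore fits only countably many sets.

Now draw $T$ by fair coin tosses, independently of the sample. Fitting is a measurable event, being defined by countably many measurable inequalities, and it has probability zero for each fixed sample sequence. By Fubini's theorem, there is a fixed $T$ that almost no sample sequence fits.

Finally, changing each weight by at most $\eta$ changes $\varphi_m$ by at most $\eta$ everywhere. Real weights giving a uniform error below $s/2$ on $A$ could thus be replaced by rational ones with the same property. So, almost surely,
$$\sup_{X\in A}|f_T(X)-\varphi_m(X)|\ge s/2$$
for all $m$ and all real weights, and (c) fails. $\square$

Theorem 1 therefore covers every metric space on which the published statement is true. Theorem 2 also shows that the failure is not peculiar to discrete spaces. It occurs, for example, on the unit ball of $\ell^2$, for every Borel probability of full support.

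Without (4), coverability need not be necessary. On that same ball, take $\delta(X,Y)=\|X-Y\|^2$. The ball is not coverable, but subdividing segments shows that only constants satisfy (1), and these are reproduced exactly.

## 6. Non-metric examples

We now check the hypothesis of Theorem 1 for the two applications considered by Courrieu (2005, Sections 8 and 9). In both, $\mu$ is any Borel probability satisfying Section 2.2, and (4) is not assumed.

**Lemma 2.** *Suppose that, for each $r>0$, $\Omega$ has a finite measurable partition such that $|\delta(X,Y)-\delta(X,Y')|\le r$ for all $X\in\Omega$ and all $Y,Y'$ in a common cell. Then $\Omega$ is coverable.*

**Proof.** The ball $B(X,r)$ has positive probability, so it meets a cell of positive probability. That cell lies in $B(X,2r)$, and Lemma 1 applies. $\square$

### 6.1. Affinely invariant pattern functions

Here $\Omega$ is a set of matrices of a fixed size and of full column rank, with Frobenius norm at most some $R$. The dissimilarity is
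$$\delta(X,Y)=\|(I-P_X)Y\|^2,$$
where $P_X$ is the orthogonal projection onto the column space of $X$. Since $I-P_X$ does not increase norms,
$$|\delta(X,Y)-\delta(X,Y')|\le2R\,\|Y-Y'\|.$$
A sufficiently fine grid provides the partition required by Lemma 2. Theorem 1 thus holds with $A=\Omega$.

### 6.2. Dynamic programming

The dissimilarity of Sakoe and Chiba (1978) between sequences $X=(x_i)$ and $Y=(y_j)$ is a minimum, over alignments, of weighted means of distances $d(x_i,y_j)$. The available alignments and their weights depend only on the two lengths. Hence, if $Y$ and $Y'$ have the same length,
$$|\delta(X,Y)-\delta(X,Y')|\le\max_j d(y_j,y'_j).$$
Suppose that the lengths are bounded and that the entries lie in a totally bounded metric space, such as a bounded Euclidean set or a finite alphabet. Partition that space into finitely many Borel cells of diameter at most $r$, and classify sequences by their length and the cells of their entries. Lemma 2 applies, and Theorem 1 again holds with $A=\Omega$.

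## 7. Conclusion

The uniform approximation theorem of Courrieu (2005) is false as published. Once its tacit covering assumption is stated, it follows from inequality (3), with the original weights, an arbitrary dissimilarity, and any sequence $\beta(m)\to\infty$. The reason is that a fixed positive proportion of the prototypes eventually lies within $r$ of each input, which by convexity bounds the error by $ar+O(1/\beta)$. On metric spaces, and more generally under (4), the assumption cannot be weakened, whatever weights are used. For general $\delta$, it is sufficient, and we do not claim an exact characterization.
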